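# An Exponential Lower Bound for the Omnithermal Algorithm for $M/M/c$ Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Omnithermal Algorithm of Connor (2016) samples exactly, and simultaneously, from the equilibria of all queues with at least $c$ servers. It doubles its backoff until the $c$-server sandwiching processes pass a certain test, or the upper one empties. We determine its cost for $M/M/c$ queues with arrival rate $\lambda$, unit service rate and $c=\lambda+\beta\sqrt\lambda\to\infty$. For fixed $\beta>0$ a backoff of order $c$ suffices for a single queue, but the omnithermal backoff is typically $\exp(c^{\theta(\beta)+o(1)})$ and has mean $e^{(1+o(1))c}$. Here $\theta(\beta)\in(0,1)$ is an Ornstein–Uhlenbeck persistence exponent. For $\beta$ between a positive constant and $\sqrt{\log c}$, the mean has a sharp threshold at $\beta\sim\sqrt{2\log\log c}$. An explicit construction extends the lower bounds to every pathwise valid test that uses the same information as Connor's. In the same range of $\beta$, a different stopping rule needs, with high probability, at most one more doubling than a single queue does.

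## 1 Introduction

Coupling from the Past (Propp and Wilson, 1996) and its dominated version (Kendall and Møller, 2000) produce exact draws from the equilibrium of a Markov process. Sigman (2011) applied the dominated version to super-stable $M/G/c$ First Come First Served (FCFS) queues. Connor and Kendall (2015) treated the stable case, and renewal arrivals were handled by Blanchet, Dong and Pei (2018) and Blanchet, Pei and Sigman (2019). The faster of these algorithms start an upper and a lower queue at some time in the past, and double this *backoff* until the two coalesce before time zero.

Connor and Kendall asked whether one run could serve all numbers of servers at once. Connor (2016) showed that adding a server can delay coalescence, and found a test on the $c$-server processes which rules this out. He proved that the resulting Omnithermal Algorithm has finite mean run-time. His simulations, with up to 64 servers, mostly show a small overhead, although some runs needed as many as ten extra doublings. We know of no earlier analysis of how the overhead grows with $c$.

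In this paper we show that it grows exponentially under square-root staffing, $c=\lambda+\beta\sqrt\lambda$, the standard regime for large service systems (Halfin and Whitt, 1981). For exponential service and fixed $\beta>0$, the test is passed with probability $c^{-\theta(\beta)+o(1)}$ however far back one starts, and every failure doubles the work. We find the typical and the mean backoff on a logarithmic scale, and locate the staffing level at which the problem disappears.

The exponent cannot be improved by sharpening the test. Connor's test sorts the customers who arrive before coalescence into three types. We give a weaker sufficient condition on the sequence of types. For all sequences with a typical beginning, we then construct a counterexample whenever this condition fails.

The exponent $\theta$ is classical, and related spectral quantities for many-server queues have been studied by Gamarnik and Goldberg (2013), Fralix, Knessl and van Leeuwaarden (2013) and Nilsson (2012). The stopping rule with which we repair the algorithm adapts an idea used by Blanchet and Dong (2015) for loss systems.

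Section 2 recalls the algorithm, and Section 3 contains the pathwise results, including the counterexamples. In Section 4 we estimate the probability of passing the test, and in Section 5 we deduce the run-time. Section 6 gives the faster stopping rule.

## 2 The Omnithermal Algorithm

The Kiefer–Wolfowitz vector of an FCFS queue lists, in increasing order, the work committed to each server. An arriving customer waits for a time equal to the first coordinate, to which its service duration is then added. Between arrivals each coordinate falls at unit rate until it reaches zero. These dynamics preserve the coordinatewise order. Moreover, no customer starts service later if earlier customers are removed, or if servers are added (Connor, 2016, Proposition 3). We refer to these facts as *monotonicity*.

An *input* consists of finitely many *initial customers*, present at the starting time, and a locally finite ordered sequence of later arrivals, all with positive durations. The upper process $U^{c+m}$ is the $(c+m)$-server FCFS queue fed with all these customers. The lower process $L^{c+m}$ receives only the later arrivals. We identify each queue with its workload vector, and write $\zeta^{c+m}$ for the time that the pair takes to coalesce. Superscripts equal to $c$ are often dropped.

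**Definition 1.** Suppose that a non-initial customer waits for a time $w^L$ in $L^c$ and $w^U$ in $U^c$. Its *type* is

- $\mathsf I$ (immediate) if $w^L=w^U=0$;
- $\mathsf W$ (waits equally) if $w^L=w^U>0$;
- $\mathsf D$ (differs) if $w^L<w^U$.

The *record* of an input with $\zeta^c<\infty$ is the word formed by the types of the customers arriving up to coalescence. A *test* is a set of words. It is *valid* if every input whose record lies in the set has $\zeta^{c+m}\le\zeta^c$ for all $m\ge0$.

**Theorem 2** (Theorem 6 of Connor, 2016). *The words containing no $\mathsf W$ form a valid test.*

Now let arrivals be Poisson of rate $\lambda<c$, let durations be exponential with mean one, and put $\rho=\lambda/c$. The dominating process $Y$ consists of $c$ independent stationary $M/M/1$ FCFS queues with arrival rate $\rho$, defined on the whole time axis.

An inspection time $T$ determines an input as follows. The initial customers are those in $Y_T$, and the later arrival times are those of $Y$. The customers receive, in order, first the residual durations of the services in progress in $Y_T$, and then the durations of the later services of $Y$ in order of initiation. The law of this input, viewed from time $T$, does not depend on $T$. Given the number of initial customers, the durations are i.i.d. exponential and independent of the Poisson arrivals. Indeed, $Y$ can be generated by drawing each duration when its service begins.

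> **Omnithermal Algorithm.** For $k=0,1,2,\dots$, construct $L^c$ and $U^c$ from time $T=-2^k$. Stop if either
>
> (a) they coalesce by time $0$ and the record contains no $\mathsf W$, or
>
> (b) $U^c$ is empty at some time in $[T,0]$.
>
> On stopping, return $L^{c+m}_0$ for each required $m$.

Either condition forces $L^{c+m}_0=U^{c+m}_0$ for all $m$, and this makes the output exact (Connor, 2016, Sections 3 and 4).

Let $B$ be the final value of $|T|$. The algorithm must simulate $Y$ over $[-B,0]$, so we use $B$ to measure run-time. Let $B_0\le B$ be the final backoff of Algorithm 2 of Connor and Kendall (2015), which stops as soon as $L^c_0=U^c_0$.

## 3 Valid tests

In this section and the next, time is measured from the start of the input unless stated otherwise.

### 3.1 Coalescence

Part (i) of the following lemma restates the analysis in Section 3.2 of Connor (2016).

**Lemma 3.**

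*(i) The time $\zeta$ is the last time at which an initial or type $\mathsf D$ customer leaves $U$. If $0<\zeta<\infty$, a server of $U$ runs out of work at time $\zeta$.*

*(ii) If each of the first $j$ arrivals waits at least $a>0$ in $U$, then each of them starts service at least $a$ earlier in $L$ than in $U$. In particular they have type $\mathsf D$.*

*Proof.* (i) For $x\ge t$ put
$$\Delta_t(x)=\#\{k:t+U_t(k)>x\}-\#\{k:t+L_t(k)>x\}\ge0 .$$
This vanishes on $[t,\infty)$ exactly when $U_t=L_t$, and it does not change between arrivals. An arrival with duration $S$ and starting times $J^L\le J^U$ adds $\mathbf 1_{[J^L+S,J^U+S)}-\mathbf 1_{[J^L,J^U)}$ to it.

The right endpoint of the support of $\Delta$ begins at the last departure time of an initial customer. It changes only at arrivals of type $\mathsf D$, when it is replaced by its maximum with $J^U+S$. Coalescence occurs when $t$ reaches this endpoint. Until then the endpoint equals $t+U_t(k)$ for some $k$, which gives the second claim.

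(ii) Subtract $a$ from all coordinates of the vectors that these customers find in $U$. The result is again a trajectory of the workload dynamics, and it starts above the empty vector. It therefore dominates $L$. ∎

Call a time $t$ *clear* if every customer in $U^c$ at time $t$ is non-initial and began service on arrival.

**Lemma 4.** *If $t$ is clear then $\zeta^{c+m}\le t$ for all $m\ge0$.*

*Proof.* By monotonicity, customers who have left $U^c$ are absent from $U^{c+m}$ and $L^{c+m}$. The remaining customers began service on arrival in all three queues. ∎

### 3.2 How far Theorem 2 can be weakened

Call a word *admissible* if every $\mathsf W$ in it is immediately preceded by $\mathsf I$. Call a record *obstructed* if it begins with $c+1$ letters $\mathsf D$ and is not admissible.

**Theorem 5.**

*(i) The admissible words form a valid test.*

*(ii) Let $c\ge3$ and let $\omega$ be an obstructed record. There are inputs with record $\omega$, all having the same $\zeta^c$, for which $\zeta^{c+1}$ is arbitrarily large. Hence no valid test contains $\omega$.*

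*Proof.* (i) We follow the idea of Connor's proof. Delete all arrivals after $\zeta^c$, and let $m\ge1$. A customer of type $\mathsf I$, or one immediately following such a customer, finds at most $c$ others in $U^c$. It therefore does not wait in $U^{c+m}$. So if the record is admissible, every customer of type $\mathsf D$ for $c+m$ servers also has type $\mathsf D$ for $c$ servers. Lemma 3(i) and monotonicity give $\zeta^{c+m}\le\zeta^c$.

(ii) Write $\omega=\omega_1\cdots\omega_N$, and let $n$ be the last index with $\omega_n=\mathsf W$ and $\omega_{n-1}\ne\mathsf I$. By Lemma 3(ii), the first letter other than $\mathsf D$ is $\mathsf I$, and so $n\ge c+4$. By the choice of $n$, the first letter other than $\mathsf D$ after position $n$, if there is one, is also $\mathsf I$.

*The input.* Divide customers $1,\dots,N$ into $c$ *lines*, each ordered by index:

| Line | Customers |
|---|---|
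| $1$ | $1$, $c+1$, and all $j>n$ with $\omega_j\ne\mathsf D$ |
| $2$ | $2$, and all $j>c+1$ with $\omega_j=\mathsf D$ |
| $3$ | $3$, and all $j\le n$ with $\omega_j\neq\mathsf D$ |
| $i\ge4$ | $i$ alone |

Within a line, the predecessor of a $\mathsf D$ is a $\mathsf D$, and the predecessor of a $\mathsf W$ is not a $\mathsf D$.

We specify durations by a timetable. Customers $1,\dots,c$ are due to start at a time $t_0$ chosen below, and customer $j>c$ at time $j$. A customer whose successor in its line is $j$ is due to finish at $j-0.2$ if $\omega_j=\mathsf I$, and at $j$ otherwise. The last customer of each line is due to finish at $N+1$, except that customer $n$ is due to finish at an arbitrary time $M\ge N+1$.

The duration $S$ of customer $c+1$ is then at least $n+0.8-(c+1)$. Set $t_0=n-1.3-S$, so that $t_0<c$. All $N$ durations are at least $0.8$.

Customers $1,\dots,c+1$ arrive, in this order, at time $t_0$. Customers $n-1$ and $n$ arrive at $n-1.6$ and $n-1.5$. Any other customer $j$ arrives at $j$ if $\omega_j=\mathsf I$, and at $j-0.1$ otherwise. The input starts at time $t_0-0.01$, with $c+1$ initial customers of duration $0.02$.

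*With $c$ servers.* We claim that each line occupies one server, that $L^c$ follows the timetable, and that $U^c$ follows it with delays of at most $0.03$. We also claim that the delay of customer $j$ is positive exactly when $\omega_j=\mathsf D$.

This holds for $j\le c$, where the delays are $0.01$ or $0.03$. When customer $j>c$ is allocated, the server of its own line is due to be free by time $j$, and all the others at time $j+0.8$ or later. So it follows its own line in both queues. If $\omega_j=\mathsf I$, it finds that server idle in both. Otherwise it waits until time $j$ in $L^c$, and inherits its predecessor's delay in $U^c$.

The claims follow by induction, and customer $j$ has type $\omega_j$. By Lemma 3(i), coalescence occurs at a time in $(N+1,N+1.03]$ which does not depend on $M$. The record is therefore $\omega$.

*With $c+1$ servers.* Customer $c+1$ now starts at $t_0$ in the lower queue and at $t_0+0.01$ in the upper. It leaves them at $n-1.3$ and $n-1.29$ respectively.

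In each of lines $2,\dots,c$, consider the last customer with index at most $n-2$. It is due to finish at $n-1$ or later, and it arrives at most $0.1$ before it is due to start. So it cannot leave before $n-1.1$. Nor can customer $n-1$, whose duration is at least $0.8$. Apart from these $c$ customers and customer $c+1$, everyone ahead of $n$ has left $U^c$ by time $n-1.97$, and so has left both larger queues.

Thus in both queues customer $n$ starts service exactly when customer $c+1$ leaves. It has type $\mathsf D$ for $c+1$ servers, and by Lemma 3(i) coalescence does not occur before time $M-1.3$. ∎

## 4 The probability of passing

From now on the input is the random one of Section 2. We let $c\to\infty$ with
$$c=\lambda+\beta\sqrt\lambda,\qquad \beta_0\le\beta\le\sqrt{\log c},\tag{1}$$
where $\beta_0>0$ is fixed. Implied constants may depend on $\beta_0$ and on fixed parameters $\delta,\varepsilon$.

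Consider the Ornstein–Uhlenbeck process with generator $\partial_x^2-x\partial_x$ on $(-\infty,b)$, killed at $b$. Let $\theta(b)$ be its principal eigenvalue, that is, the decay rate of its survival probability. Equivalently, $\theta(b)$ is the least positive zero of the parabolic cylinder function $\nu\mapsto D_\nu(-b)$. The function $\theta$ is continuous and strictly decreasing, with $\theta(0)=1$, $\theta(1)\approx0.39$ and $\theta(\infty)=0$.

Run $L$ and $U$ until they coalesce, however long this takes. Let $p$ be the probability that the record contains no $\mathsf W$, and let $q\ge p$ be the probability that it is not obstructed. By Theorem 5, every valid test is passed with probability at most $q$.

**Theorem 6.** *For fixed $\beta>0$, both $p$ and $q$ are $c^{-\theta(\beta)+o(1)}$.*

In outline, the reason is as follows. If a long queue forms before coalescence and the record is admissible, then nearly all the waiting customers have type $\mathsf D$. The last of them leaves about $\log c$ time units later. So coalescence must be preceded by a period of that length without a long queue, which has probability about $c^{-\theta(\beta)}$. We shall see that coalescence occurs too quickly to allow many attempts at such a period.

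### 4.1 Queue-length estimates

Put
$$x_0=c+\lceil\sqrt c\,\rceil,\qquad x_1=\lfloor\lambda\rfloor,\qquad h=c/\beta^2 .$$
Let $X$ be the stationary $M/M/\infty$ queue-length process, whose marginal is Poisson with mean $\lambda$. Let $f(b,\ell)$ be the probability that $X\le\lambda+b\sqrt\lambda$ throughout $[0,\ell]$, and let $u(b,\ell)$ be the same probability given $X_0=x_1$. The next lemma collects estimates of a standard kind; compare Nilsson (2012) for the convergence of the eigenvalue.

**Lemma 7.**

*(i) If $b>0$ is fixed and $\ell\to\infty$ with $c$, then $f(b,\ell)\le e^{-(\theta(b)-o(1))\ell}$ and $u(b,\ell)\ge e^{-(\theta(b)+o(1))\ell}$.*

*(ii) $f(b,\ell)\le\exp\{-\ell\,\mathbb P(X_0>\lambda+b\sqrt\lambda)\}$.*

*(iii) For $3\le b\le\sqrt{\log c}$ and large $c$, we have $1-u(b,\ell)\le6b(\ell+1)\,\mathbb P(X_0\ge\lambda+(b-3)\sqrt\lambda)$.*

*Proof.* Write $y=\lambda+b\sqrt\lambda$. The process $X$ is reversible, and its negative generator has eigenvalues $0,1,2,\dots$ (Karlin and McGregor, 1958). Kill $X$ when it exceeds $y$, and let $\theta_c$ be the least eigenvalue of the killed operator. Then $f\le e^{-\theta_c\ell}$, and by the min–max principle all the other eigenvalues are at least $1$.

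A function $\phi$ supported on $[0,y]$ has Dirichlet form at least $\operatorname{Var}\phi(X_0)$. By Cauchy–Schwarz this is at least $\mathbb P(X_0>y)\,\mathbb E\phi(X_0)^2$, which proves (ii).

For (i), the spectral theorem gives
$$\mathbb P\Big(X_0\ge x_1,\ X_\ell\ge x_1,\ \max_{t\le\ell}X_t\le y\Big)=\int e^{-v\ell}\,\nu_c(dv),\tag{2}$$
where $\nu_c$ is a sub-probability measure on the killed eigenvalues. The process $(X-\lambda)/\sqrt\lambda$ converges weakly to the stationary Ornstein–Uhlenbeck process (Iglehart, 1965). So (2) converges for each fixed $\ell\ge0$, and $\nu_c$ converges weakly to the corresponding spectral measure of the diffusion.

The limit has an atom at $\theta(b)<1$, because the principal eigenfunction is positive. Since $\theta_c$ is the only possible atom of $\nu_c$ below $1$, it follows that $\theta_c\to\theta(b)$ and that $\nu_c\{\theta_c\}$ is bounded away from zero. By stochastic monotonicity of $X$, the probability (2) is at most $u(b,\ell)$. This proves (i).

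For (iii), start $X$ from $\lfloor y\rfloor+1$. At times $t\le1/b$ it has mean at least $\lambda+(b-1)\sqrt\lambda$ and variance at most $2\lambda$. So it is at least $\lambda+(b-3)\sqrt\lambda$ with probability at least $1/2$, and the same holds from higher states. During $[0,\ell+1]$ the stationary process therefore spends mean time at least $(1-f)/(2b)$ at or above this level. Finally, $(1-u)\,\mathbb P(X_0\ge x_1)\le1-f$ and $\mathbb P(X_0\ge x_1)\ge1/3$. ∎

Let $Q_t$ be the number of customers in $U$. This is a birth–death chain with birth rate $\lambda$ and death rate $\min(x,c)$ in state $x$. Let $\sigma$ be the first time at which $Q\le x_0$.

Stopping times will refer to the history of arrivals to and departures from $U$. Given this history at such a time, the remaining durations of the customers present are i.i.d. exponential, and the later input is independent of them and of the history.

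**Lemma 8.**

*(i) $\mathbb E\sigma\le h$, and $\mathbb P(|\sigma-h|>\delta h)=O(1/c)$ for each $\delta>0$.*

*(ii) The mean time for $Q$ to pass from $x_0$ to $x_1$ is $O(\sqrt{\log c})$.*

*(iii) The time $\tau_\emptyset$ at which $U$ first empties satisfies $\mathbb E\tau_\emptyset\le e^{(1+o(1))c}$ and $\mathbb P(\tau_\emptyset\le t)\le(1+\lambda t)e^{-\lambda}$.*

*Proof.* (i) The variable $Q_0$ is a sum of $c$ independent geometric variables. It has mean $c\lambda/(c-\lambda)$, which is much larger than $x_0$, and variance $c^2\lambda/(c-\lambda)^2$. Given $Q_0$, the time $\sigma$ is a sum of $(Q_0-x_0)^+$ independent $M/M/1$ busy periods, each with mean $1/(c-\lambda)$ and variance $(c+\lambda)/(c-\lambda)^3$. Hence $(1-o(1))h\le\mathbb E\sigma\le h$ and $\operatorname{Var}\sigma=O(h^2/c)$. Apply Chebyshev's inequality.

(ii) The stationary law of $Q$ has $\pi(x)=\lambda^x/(x!\,Z)$ for $x\le c$, where by Stirling's formula
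$$Z\le e^\lambda+\frac{\lambda^c}{c!\,(1-\rho)}=O(e^\lambda).$$
The mean passage time from $x+1$ to $x$ is $\pi((x,\infty))/(\lambda\pi(x))$. It is non-increasing in $x$, because the death rates are non-decreasing. For $x\ge x_1$ it is therefore at most $1/(\lambda\pi(x_1))=O(c^{-1/2})$. Now use $x_0-x_1=O(\sqrt{c\log c})$.

(iii) In the same way $\mathbb E\tau_\emptyset\le(Z/\lambda)\,\mathbb EQ_0$. Each geometric summand of $Q_0$ stochastically dominates a Poisson variable of mean $\rho$, so we may couple $Q\ge X$. The process $X$ starts at zero with probability $e^{-\lambda}$, and enters zero at rate $\lambda e^{-\lambda}$. ∎

### 4.2 The coalescence time

**Proposition 9.** *Almost surely $\zeta\ge\sigma$. There is a constant $C$ such that $\mathbb P(\zeta>\sigma+C\log c)=O(1/c)$.*

*Proof.* The first claim follows from Lemma 3(i). For the second, we show that the workloads approach each other exponentially fast, and then convert closeness into equality.

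*Step 1.* Let $m_t(x)=\mathbb E[Q_t\mid Q_0=x]$, and let $\mathcal G$ be the generator of $Q$. Copies started from $x$ and $x+1$ can be coupled to stay one apart until they merge, which they do at rate $1$ while the lower copy is below $c$. This gives the standard gradient formula (see Chafaï and Joulin, 2013)
$$m_t(x+1)-m_t(x)=\mathbb E_x\exp\Big(-\int_0^t\mathbf 1\{Q_v<c\}\,dv\Big).\tag{3}$$
Put $z=\rho^{-1/2}$, $w(x)=1+z^{x-c}$ and $\kappa=(\sqrt c-\sqrt\lambda)^2\sim\beta^2/4$. Since $1-1/z\le\log z$,
$$\mathcal Gw(x)=z^{x-c}\big[-\kappa+(c-x)^+(1-1/z)\big]\le-\kappa z^{x-c}+e^{-1}\mathbf 1\{x<c\}.$$
Hence $\mathcal Gw\le1$, and $\mathcal Gw-\mathbf 1\{x<c\}w\le-\gamma w$ for a constant $\gamma>0$. As $w\ge1$, the right side of (3) is at most $w(x)e^{-\gamma t}$. Summing, and using $1/(z-1)=O(\sqrt c)$, we obtain for large $c$
$$m_t(x)-m_t(0)\le2c\,w(x)e^{-\gamma t}.\tag{4}$$

Set $s=9\gamma^{-1}\log c$ and $\eta=c^{-6}$. For $t\le2s$ we have
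$$\mathbb Ew(Q_{\sigma+t})\le w(x_0)+t\le1+e^\beta+t\le c.$$
Write $\|\cdot\|$ for total workload, whose mean equals the mean number of customers. Let $\tau$ be $\sigma$ or $\sigma+s$. Let $V$ be any $c$-server workload process with $V_\tau\le U_\tau$ which sees the same arrivals as $U$ after $\tau$. Then $V$ dominates the queue started empty at $\tau$, so (4) gives $\mathbb E\|U_{\tau+s}-V_{\tau+s}\|\le2c^{-7}$. Therefore
$$\mathbb P\big(\|U_{\tau+s}-V_{\tau+s}\|\ge\eta\big)\le2/c.\tag{5}$$

*Step 2.* Start $V$ at time $\sigma+s$ from $(U_{\sigma+s}-\eta)^+$, taken coordinatewise, and put $t_*=\sigma+2s$. Outside an event of probability $O(1/c)$, the following all hold.

1. $V\le L\le U$ from time $\sigma+s$ onwards. This follows from (5) applied to $L$.
2. $\|U_{t_*}-V_{t_*}\|<\eta$. This is (5) applied to $V$.
3. $\|U_{t_*}\|\le c^3$. Indeed (4) with $t=0$ gives $\mathbb EQ_{t_*}\le2c^2$.
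4. The time $t_*$ and the jump times of $Q$ in $(\sigma+s,t_*+c^3]$ are pairwise more than $\eta$ apart. Since $Q$ jumps at rate at most $2c$, this fails with probability $O(c^5\eta)$.

Label the servers, and describe each by the time at which it completes its committed work. We claim that up to $t_*$, each server's completion time in $V$ can be taken either equal to that in $U$ or exactly $\eta$ earlier. This is true at time $\sigma+s$.

If an arrival finds an idle server in $U$, that server is also idle in $V$, and we use it in both queues. Otherwise all the completion times in $U$ are future jump times of $Q$, and by 3 they are at most $t_*+c^3$. By 4, the earliest is more than $\eta$ after the arrival and more than $\eta$ before all the others. So the customer waits for the same server in $V$, and the claim is preserved.

By 4 again, each server's workloads at time $t_*$ differ by $0$ or $\eta$. Then 2 forces $V_{t_*}=U_{t_*}$, and 1 gives $\zeta\le t_*$. ∎

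### 4.3 Upper and lower bounds

**Proposition 10.** *Under (1), for each fixed $\delta\in(0,1/4]$,*
$$q\le O(\log c)\,f\big(\beta+\delta,(1-2\delta)\log c\big)+O(1/c),\tag{6}$$
$$p\ge(1-o(1))\,u\big(\beta,(1+\delta)\log c\big)-O(1/c).\tag{7}$$

*Proof of (6).* Put $\ell=(1-2\delta)\log c$ and $y=c+\delta\sqrt\lambda<x_0$. Discarding probability $O(1/c)$, we may assume that $\zeta\le\sigma+C\log c$ and that at least $c+1$ customers arrive before $\sigma$. Then $Q_\sigma=x_0$, and by Lemma 3(ii) these customers have type $\mathsf D$. It remains to bound the probability that the record is admissible.

For integers $0\le j\le C\log c$, let $\tau_j$ be the first time $t\ge\sigma+j$ at which $Q_t>y$. We may also assume that during each interval $[\tau_j,\tau_j+c^{-\delta}]$

- $Q$ stays above $c$, and
- some customer with duration greater than $\ell+2$ arrives.

For the first, bound the increments of $Q$ from below by the difference of Poisson processes of rates $\lambda$ and $c$. Over this interval the difference has drift $o(\sqrt c)$ and variance at most $2c^{1-\delta}$. Bernstein's maximal inequality then bounds the failure probability by $\exp(-\Omega(c^\delta))$. For the second, the number of such arrivals is Poisson with mean of order $c^\delta$.

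Suppose that the record is admissible and that $\tau_j\le\zeta$. Since $Q_\zeta<c$ almost surely, the customer just found arrives before $\zeta$. It finds more than $c$ others, so both it and the customer ahead of it have to wait in $U$. Admissibility forces it to have type $\mathsf D$. By Lemma 3(i),
$$\tau_j\le\zeta\quad\Longrightarrow\quad\zeta>\tau_j+\ell+2.\tag{8}$$

Since $\tau_0=\sigma$, it follows that $j=\lfloor\zeta-\sigma-\ell-1\rfloor$ lies in $[0,C\log c]$. For this $j$ the conclusion of (8) is false, and so $\tau_j>\zeta$. Hence $Q\le y$ throughout $[\sigma+j,\sigma+j+\ell]$.

Now $Q$ started from $x_0$ stochastically dominates $X$ conditioned on $X_0\le x_0$, an event of probability at least $1/2$. So for each fixed $j$, the probability that $Q_\sigma=x_0$ and $Q\le y$ throughout this interval is at most $2f(\beta+\delta,\ell)$. Sum over $j$. ∎

*Proof of (7).* Put $\ell=(1+\delta)\log c$. A *trial* begins at a stopping time at which $Q\le x_1$, and lasts for time $\ell$. It *succeeds* if $Q\le c$ throughout, and everyone present at its beginning has left by its end. All arrivals during a successful trial have type $\mathsf I$, and its end is a clear time.

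While $Q\le c$, the queue behaves as an infinite-server queue. In that queue, given the later input, both requirements are decreasing events in the independent remaining durations. Such events are positively correlated (Harris, 1960). The second requirement has probability at least $1-x_1e^{-\ell}$. So, given the past, a trial succeeds with probability at least
$$(1-c^{-\delta})\,u(\beta,\ell).\tag{9}$$

We next show that, outside an event of probability $O(1/c)$,
$$\text{no customer of type $\mathsf W$ starts service by time }\sigma+\tfrac14\log c.\tag{10}$$

Let $k=\lceil\sqrt c\,\rceil$ and $a=k/(2c)$. We may assume that $0<\sigma\le2h$. The departures from $U$ can be embedded in a Poisson process of rate $c$. So we may also assume that no subinterval of $[0,2h+1]$ of length $a$ contains $k$ departures. Each customer arriving by time $\sigma$ must wait for at least $k$ departures, and hence for time at least $a$. By Lemma 3(ii) it has type $\mathsf D$, and leaves $L$ at least $a$ earlier than it leaves $U$.

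The $c$ customers in service in $U$ at time $\sigma$ have independent exponential remaining durations. A given interval of length $a/3$ in $[\sigma,\sigma+\frac14\log c+1]$ contains none of their departure times with probability at most $\exp(-\Omega(c^{1/4}))$. We may therefore assume that, for every $x\in[\sigma,\sigma+\frac14\log c]$, one of them leaves $U$ during $(x,x+a)$. Just before time $x$, this customer is in $U$ but not in $L$.

Suppose that a customer of type $\mathsf W$ arrives after $\sigma$ and starts service at such a time $x$. Just before $x$, exactly $c$ of the customers ahead of it are in $U$, since departure times are almost surely distinct. At least $c$ of them are in $L$. Everyone in $L$ is also in $U$, so these two sets coincide. This contradicts the previous paragraph, and proves (10).

Finally, begin a trial at the first time after $\sigma$ at which $Q\le x_1$. By Lemma 8(ii), this time is at most $\sigma+\frac14\log c$ with probability $1-o(1)$. In that case all earlier arrivals have started service by then, so under (10) none has type $\mathsf W$. If the trial also succeeds, then coalescence occurs by its end (Lemma 4), and the record contains no $\mathsf W$. Together with (9), this gives (7). ∎

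We can now prove Theorem 6. For fixed $\beta$ and small $\delta$, Lemma 7(i) and Proposition 10 give
$$c^{-(1+\delta)\theta(\beta)-o(1)}\le p\le q\le c^{-(1-2\delta)\theta(\beta+\delta)+o(1)}.$$
The terms $O(1/c)$ are negligible because $\theta(\beta)<1$. Let $\delta\to0$. ∎

## 5 Run-time

For a single queue the backoff is of order $h=c/\beta^2$. Indeed, Lemma 8(i), Proposition 9 and a union bound over $O(\log c)$ stages give
$$\mathbb P(0.9h<B_0\le2.2h)\to1.\tag{11}$$
The Omnithermal Algorithm behaves very differently.

**Theorem 11.** *Consider $M/M/c$ queues satisfying (1), and fix $\varepsilon\in(0,1)$.*

*(i) If $\beta$ is fixed, then $\dfrac{\log\log B}{\log c}\to\theta(\beta)$ in probability.*

*(ii) If $\beta^2\le(2-\varepsilon)\log\log c$, and in particular if $\beta$ is fixed, then $\mathbb EB=e^{(1+o(1))c}$.*

*(iii) If $\beta^2\ge(2+\varepsilon)\log\log c$, then $\mathbb EB=\Theta(c/\beta^2)$.*

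*The lower bounds remain true if the test in (a) is replaced by any valid test.*

*Proof.* All stages use the same path of $Y$, so we first control their dependence. Put $H=2h$ and $T_k=-2^k$. Let $G_k$ be the event that

- the pair started at $T_k$ coalesces by time $T_k+H$, and
- for $i=1,2$, everyone in $Y$ at time $T_k+iH$ has left $Y$ by time $T_k+(i+1)H$.

The stationary $M/M/1$ workload exceeds $H$ with probability at most $e^{-(1-\rho)H}=e^{-2\sqrt\lambda/\beta}$. With Lemma 8(i) and Proposition 9, this gives $\mathbb P(G_k)=1-O(1/c)$.

Under the second condition, every service of $Y$ whose duration is given to a customer arriving by $T_k+H$ has begun by $T_k+2H$ and ended by $T_k+3H$. So $G_k$, and on $G_k$ the record of stage $k$, are determined by the queue lengths of $Y$ during $[T_k,T_k+3H]$. Define
$$A_k=G_k\cap\{\text{record }k\text{ has no }\mathsf W\},\qquad R_k=G_k\cap\{\text{record }k\text{ is obstructed}\}.$$
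Their probabilities do not depend on $k$, and equal $p-O(1/c)$ and $1-q-O(1/c)$ respectively.

The queue-length vector of $Y$ is reversible. It has the same spectral gap as one of its components, namely $g=(1-\sqrt\rho)^2\sim1/(2H)$ (Karlin and McGregor, 1958). Events determined by its path before time $t$ and after time $t+d$ therefore have covariance at most $e^{-gd}$ in absolute value. If $2^k\ge12H$, the window of stage $k$ ends at least $2^{k-2}$ before $T_{k-1}$. So if $F$ is $R_k$ or the complement of $A_k$, and $F'$ is determined by the events $A_j,R_j$ with $j<k$, then
$$|\mathbb P(F\cap F')-\mathbb P(F)\mathbb P(F')|\le\exp\{-2^k/(12H)\}.\tag{12}$$
Put $k_1=\lceil4\log_2c\rceil$. For large $c$, these errors sum over $k>k_1$ to at most $e^{-c^2}$.

Condition (b) is controlled by Lemma 8(iii):
$$\mathbb P\big(\text{(b) holds at some stage }k\le K\big)\le4\lambda2^Ke^{-\lambda}.\tag{13}$$

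(i) Fix a small $\delta>0$ and take $K=\lfloor c^{\theta(\beta)-\delta}\rfloor$. For any valid test, Theorem 6 and (13) give
$$\mathbb P(B\le2^K)\le(K+1)q+4\lambda2^Ke^{-\lambda}\to0.$$
Now take $K=\lceil c^{\theta(\beta)+\delta}\rceil$. When $2^k\ge H$, the event $A_k$ implies (a). So (12) and Theorem 6 give
$$\mathbb P(B>2^K)\le\big(1-p+O(1/c)\big)^{K-k_1}+e^{-c^2}\to0.$$

(ii) By the Berry–Esseen theorem, for large $c$,
$$\mathbb P\big(X_0>\lambda+(\beta+\tfrac14)\sqrt\lambda\big)\ge(\log c)^{-1+\varepsilon/4}.$$
Lemma 7(ii) and (6) with $\delta=1/4$ then show that $r=1-\mathbb P(R_k)$ is $o(1/\log c)$. A union bound gives $\mathbb P(R_0\cap\dots\cap R_{k_1})\ge1/2$.

Fix $\delta\in(0,1)$ and take $K=\lfloor(1-\delta)\lambda/\log2\rfloor$. By (12),
$$\mathbb P(R_0\cap\dots\cap R_K)\ge\tfrac12(1-r)^K-e^{-c^2}=e^{-o(c)}.$$
The probability in (13) is at most $4\lambda e^{-\delta\lambda}$, which is much smaller. Hence $\mathbb P(B>2^K)\ge e^{-o(c)}$ for any valid test, and $\mathbb EB\ge e^{(1-\delta-o(1))c}$. Let $\delta\to0$.

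For the matching upper bound, use Lemma 8(iii) and
$$\mathbb EB=1+\sum_{k\ge0}2^k\,\mathbb P(B>2^k)\le1+\sum_{k\ge0}2^k\,\mathbb P(\tau_\emptyset>2^k)\le1+2\,\mathbb E\tau_\emptyset.\tag{14}$$

(iii) Lemma 7(iii) and the Berry–Esseen theorem give
$$1-u(\beta,\tfrac54\log c)=O(\beta\log c)\big(e^{-(\beta-3)^2/2}+c^{-1/2}\big)\to0.$$
By (7), $\mathbb P(A_k)\ge3/4$ for large $c$. Let $k_0$ be least with $2^{k_0}\ge12H$, and let $a_j$ be the probability that none of $A_{k_0+1},\dots,A_{k_0+j}$ occurs. Then (12) gives $a_j\le a_{j-1}/4+\exp(-2^j)$, and so $\sum_j2^ja_j=O(1)$. Since $\mathbb P(B>2^{k_0+j})\le a_j$, it follows that $\mathbb EB=O(h)$. The lower bound follows from (11). ∎

## 6 Variants and conclusions

Under square-root staffing, condition (a) does not improve the exponential order of the mean backoff: by (14), the same order is achieved by waiting for the upper queue to empty. No valid test of the record does better. We finish by showing that a little more information removes the difficulty, and by noting the limits of our results.

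### 6.1 Stopping at a clear time

Replace (a) and (b) by the single condition

> (a′) some time in $[T,0]$ is clear.

To check it, flag the initial customers and those who wait in $U^c$, and look for a time at which no flagged customer is present. By Lemma 4 the output is still exact for all $m$. This is the analogue, for the upper sandwiching process, of the rule of Blanchet and Dong (2015), who wait for an infinite-server queue to stay within capacity until its customers have all been replaced. Let $B'$ be the resulting final backoff.

**Theorem 12.** *We always have $B_0\le B'\le B$. For $M/M/c$ queues satisfying (1),*
$$\mathbb EB'\le(2+o(1))\,c/\beta^2\qquad\text{and}\qquad\mathbb P(B'\le2B_0)\to1.$$

*Proof.* Lemma 4 gives $B_0\le B'$. An emptying time is clear, and by Lemma 3(i) so is $\zeta$ when the record has no $\mathsf W$. Hence $B'\le B$.

Let $\chi$ be the time from the start of the input to the first clear time. From time $\sigma$, repeat the following cycle: wait until $Q\le x_1$, run a trial, and wait until $Q\le x_0$.

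At the end of a trial, $(Q-x_0)^+$ is stochastically dominated by a stationary $M/M/1$ queue length of mean $\lambda/(c-\lambda)$. So the last wait has mean at most $\lambda/(c-\lambda)^2=\beta^{-2}$. With Lemma 8(ii), each cycle has mean length $O(\log c)$ given the past. By (9) and Lemma 7(i), its trial succeeds with conditional probability at least $c^{-(1+\delta)\theta(\beta_0)-o(1)}$. Choosing $\delta$ so that $(1+\delta)\theta(\beta_0)<1$, we obtain
$$\mathbb E(\chi-\sigma)^+\le c^{(1+\delta)\theta(\beta_0)+o(1)}=o(h).$$

As in (14), $\mathbb EB'\le1+2\,\mathbb E\chi\le(2+o(1))h$. Finally, let $k$ be least with $2^k>0.9h$. With probability tending to one, $B_0\ge2^k$ by (11), and $\chi\le1.8h<2^{k+1}$ at stage $k+1$. ∎

### 6.2 Other schedules and other queues

The exponential cost arises from combining the test with doubling. Theorem 6 itself does not depend on the schedule. For fixed $\beta$ and $\delta>0$, and any deterministic sequence of inspection times, with high probability none of the first $c^{\theta(\beta)-\delta}$ records passes a valid test.

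The pathwise results of Section 3, and the correctness of (a′), do not need exponential service. Our run-time estimates do, and it would be interesting to find their analogues for $M/G/c$ queues. We have also not treated the case $\beta\to0$, or the critical window in which $\beta^2\sim2\log\log c$.
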